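# LARGE SAMPLE THEORY FOR BIASED SAMPLING FROM PRODUCT DISTRIBUTIONS, UNIFORMLY IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

Gill, Vardi and Wellner (1988) studied the nonparametric maximum likelihood estimator (NPMLE) in the $s$-sample biased sampling model when the supports of the weights cover the sample space and form a connected graph. They noted, in a regression example, that independence can restore identifiability when the graph is disconnected.

We ask how much independence can replace, and whether the price grows with the number $d$ of independent coordinates. Let $G$ be a product of $d$ unknown distributions on arbitrary standard Borel spaces. Suppose that the known weights are bounded, that their means and the sampling fractions are bounded below, and that the information for every additive score is at least a fixed multiple of its variance. We prove that the NPMLE among product distributions exists and is unique with probability $1-O(1/n)$. For each bounded $h$, it estimates $G(h)$ with the efficient influence function and a remainder $O_p(1/n)$. No constant depends on $d$, although there are up to $(n-1)d$ fitted parameters.

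Examples include truncation by a sum of small independent terms, and sampling from two strata of unknown probabilities. In the second example the information condition says that the strata are not nearly determined by one coordinate.

## 1. Introduction: Biased sampling from a product distribution

*The model.* Let $G$ be an unknown distribution on $\mathbf X$, and let $w_1,\dots,w_s\ge0$ be known weight functions. Write $G(h)=\int h\,dG$. We observe independent samples

$$X_{i1},\dots,X_{in_i}\ \text{iid}\ F_i,\qquad dF_i=\frac{w_i}{W_i}\,dG,\qquad W_i=G(w_i). \tag{1.1}$$

Put $n=\sum n_i$, $\lambda_i=n_i/n$ and $\bar F=\sum\lambda_iF_i$. Vardi (1985) found the NPMLE of $G$. Its large sample theory is due to Gill, Vardi and Wellner (1988), cited below as GVW. They require the sets $[w_i>0]$ to cover $\mathbf X$ (Assumption S) and their overlap graph to be connected (Assumption C). Two familiar designs violate these requirements.

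EXAMPLE 1.1 (Two strata). Take $w_1=1_D$ and $w_2=1_{D^c}$. Assumption C fails, and $G(D)$ is not identifiable.

EXAMPLE 1.2 (Truncation). Take $s=1$ and $w_1=1_D$. Assumption S fails, and nothing outside $D$ is ever seen.

In their Example 4.6, GVW remark that a regression model stratified on the response remains identifiable. The reason is that the error and the covariate are independent. They suggest estimating each of the two distributions in turn, absorbing the other into the weights. We study the general form of this situation:

$$\mathbf X=\mathbf X_1\times\dots\times\mathbf X_d,\qquad G=G_1\otimes\dots\otimes G_d .$$

The $\mathbf X_k$ are standard Borel spaces and the $G_k$ are unknown. The weights may depend on all coordinates in any measurable way, so the coordinates of the *observations* are dependent.

Each new coordinate brings a new infinite-dimensional nuisance parameter. When $d$ is much larger than $n$, one might expect maximum likelihood to suffer the usual bias from incidental parameters. Our main result is that it does not.

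*What replaces the graph.* Call $\beta(x)=\sum_k\beta_k(x_k)$ *additive* if each $\beta_k\in L_2(G_k)$. These are the scores of the product model. The information per observation in the direction $\beta$ is

$$I(\beta)=\sum_{i=1}^s\lambda_i\operatorname{Var}_{F_i}(\beta).$$

Fix $\alpha,\gamma\in(0,1]$.

ASSUMPTION B (Bounds). $0\le w_i\le1$, $W_i\ge\alpha$ and $\lambda_i\ge\alpha$ for all $i$.

ASSUMPTION I (Information). $I(\beta)\ge\gamma\operatorname{Var}_G(\beta)$ for every additive $\beta$.

Let $u=d\bar F/dG$. Let $\nu_k$ be the $k$th marginal of $\bar F$, and put $u_k=d\nu_k/dG_k$.

PROPOSITION 1.1 (Identifiability). *Under Assumption B, Assumption I holds for some $\gamma>0$ if and only if*

(i) *each $u_k$ is essentially bounded away from zero, and*

(ii) *every additive function that is a.e. constant on each set $[w_i>0]$ is a.e. constant.*

*In that case no other product distribution satisfying* (i) *gives the same $F_1,\dots,F_s$.*

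For $d=1$, these conditions amount to Assumptions S and C together with a lower bound on $u$. For $d\ge2$ they can hold when S or C fails; see Section 4.

*The estimator.* The likelihood of a product distribution $G'$ is

$$L(G')=\prod_{i,j}\frac{w_i(X_{ij})\,G'\{X_{ij}\}}{G'(w_i)},$$

taken to be zero if some $G'\{X_{ij}\}=0$. Conditioning each marginal of $G'$ on the observed values of that coordinate cannot lower $L$. We therefore define the NPMLE $\mathbb G_n=\bigotimes_k\mathbb G_{nk}$ as the maximizer over product distributions on the grid of observed values. If there is no unique maximizer, $\mathbb G_n$ is chosen arbitrarily.

Let $\nu_{nk}$ be the empirical distribution of coordinate $k$ in the pooled sample. The likelihood equations are

$$\mathbb G_{nk}\{x\}=\nu_{nk}\{x\}\Big/\sum_{i=1}^s\lambda_i\frac{\mathbb G_n(w_i\mid x_k=x)}{\mathbb G_n(w_i)}. \tag{1.2}$$

Thus $\mathbb G_n$ is a fixed point of the alternating scheme of GVW. For $d=1$ it is Vardi's estimator.

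*Earlier work.* Several models with $d=2$ are well understood. Woodroofe (1985) and He and Yang (1998) treat random truncation. Bickel and Ritov (1991) prove efficiency of the NPMLE in stratified regression with known slope and a finitely valued covariate. These authors allow some situations that our assumptions exclude. Chatterjee and Carroll (2005) use independence to identify a prevalence from case-control data under a logistic model.

In high dimensions, Daskalakis, Gouleakis, Tzamos and Zampetakis (2018) estimate truncated Gaussians. Fotakis, Kalavasis and Tzamos (2020) treat truncated products of Bernoulli distributions. They estimate the parameter vector from polynomially many observations in $d$, under a variance condition that is the analogue of Assumption I. For "fat" truncation sets they also produce an exact draw from $G$ out of $O(\log d)$ observations. Chauhan and Panageas (2026) continue this line. Our theorem concerns functionals rather than the parameter vector. It allows nonparametric marginals and several samples, has no dependence on $d$, and attains the information bound.

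Without biasing, $\mathbb G_n$ is the product-form estimator studied by Kuntz, Crucinio and Johansen (2022). For $s=1$, (1.2) is a multimarginal Schrödinger system. Rigollet and Stromme (2025) and Li and Chen (2025) analyze such systems for a fixed number of marginals and bounded costs, which here would mean a weight bounded away from zero. From Rigollet and Stromme we take the plan of combining strong convexity with a bound on the empirical gradient at the truth. The main new step is Lemma 5.3. It controls the product of the empirical marginals of *dependent* coordinates, uniformly in their number.

Section 2 states the main theorem and Section 3 establishes optimality. Section 4 verifies Assumption I in examples. Section 5 contains the remaining proofs, and Section 6 lists open problems.

PROOF OF PROPOSITION 1.1. Assumption I implies (i) by Lemma 5.2 below. It implies (ii) because $I(\beta)=0$ exactly when $\beta$ is a.e. constant on each $[w_i>0]$.

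Conversely, for additive $\beta$ with $G_k(\beta_k)=0$,

$$I(\beta)=\sum_kG_k(u_k\beta_k^2)+\Big\{\sum_{k\ne l}G(u\beta_k\beta_l)-\sum_i\lambda_iF_i(\beta)^2\Big\}.$$

The braces contain the quadratic form of a compact operator, since the kernels $G(u\mid x_k,x_l)$ are bounded. Suppose that $I\to0$ along a sequence of unit vectors, and pass to a weakly convergent subsequence. The limit has $I=0$ by lower semicontinuity, so it is zero by (ii). The braces therefore tend to zero. So does the first sum, which contradicts (i).

Finally, let $G'$ satisfy (i) and give the same $F_i$. Its marginals have densities with respect to the $\nu_k$ that are bounded above and below. Hence $\log(dG'/dG)$ is bounded and additive. It is constant on each $[w_i>0]$, so $G'=G$. □

## 2. Main results: Asymptotic theory for $\mathbb G_n$

Let $h$ be measurable with $|h|\le1$. Under Assumptions B and I there is an additive $b=b_h$, unique up to a constant, such that

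$$\sum_i\lambda_i\operatorname{Cov}_{F_i}(b,\beta)=\operatorname{Cov}_G(h,\beta)\qquad\text{for all additive }\beta. \tag{2.1}$$

This follows from the Riesz theorem, since $\gamma\operatorname{Var}_G\le I\le\alpha^{-1}\operatorname{Var}_G$. Let $\mathbb F_{ni}$ be the empirical distribution of the $i$th sample, and set

$$\sigma^2(h)=I(b)=\sup_\beta\frac{\operatorname{Cov}_G(h,\beta)^2}{I(\beta)},\qquad \Lambda_n(h)=\sum_i\lambda_i(\mathbb F_{ni}-F_i)(b). \tag{2.2}$$

Then $\sqrt n\,\Lambda_n(h)$ has mean zero and variance $\sigma^2(h)\le1/\gamma$.

THEOREM 2.1 (Existence and linearization). *There is a constant $C$, depending only on $\alpha$ and $\gamma$, with the following properties whenever Assumptions B and I hold.*

(i) *With probability at least $1-C/n$, the likelihood has a unique maximizer among product distributions on the grid of observed values.*

(ii) *For every measurable $h$ with $|h|\le1$ and every $t>0$,*

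$$\Pr\Big\{|\mathbb G_n(h)-G(h)-\Lambda_n(h)|>\frac tn\Big\}\le C\Big(\frac1t+\frac1n\Big). \tag{2.3}$$

COROLLARY 2.1 (CLT, uniformly in $d$). *Under the same assumptions, if $|h|\le1$ and $\sigma=\sigma(h)>0$, then*

$$\sup_z\Big|\Pr\big\{\sqrt n\,(\mathbb G_n(h)-G(h))\le\sigma z\big\}-\Phi(z)\Big|\le C\sigma^{-3}n^{-1/4},$$

*where $\Phi$ is the standard normal distribution function.*

REMARK 2.1. No relation between $d$ and $n$ is required, and the estimator does not use $\alpha$ or $\gamma$. Taking $h=w_i$ gives efficient estimates of the $W_i$. The function $h$ may also be supported where all the weights vanish.

REMARK 2.2. The order $1/n$ in (2.3) cannot be improved. For unbiased sampling of random signs and $h=x_1x_2$, the remainder is the product of two sample means.

## 3. Optimality of the nonparametric MLE

Consider a sequence of models satisfying Assumptions B and I with fixed $\alpha,\gamma$. The dimension, the spaces, the weights, $G$ and $h$ may all change with $n$, subject to $|h|\le1$. Suppose that $\sigma(h)\to\sigma>0$. For real $t$, define the product distribution

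$$dG_{n,t}\propto\exp(tb/\sqrt n)\,dG .$$

Call a sequence of estimators $T_n$ *regular* if, under $G_{n,t}$, the law of $\sqrt n\,(T_n-G_{n,t}(h))$ converges to a limit that does not depend on $t$.

THEOREM 3.1 (Convolution theorem). *The limit law of every regular sequence is the convolution of $N(0,\sigma^2)$ with some probability distribution. The sequence $\mathbb G_n(h)$ is regular and has limit law $N(0,\sigma^2)$.*

PROOF. By Lemma 5.2, the summands of $b$ and its variance are uniformly bounded. Taylor's formula and (5.3) show that the log likelihood ratio of $G_{n,t}$ to $G$ is

$$t\sqrt n\,\Lambda_n(h)-\tfrac12t^2\sigma^2(h)+O(n^{-1/2}).$$

They also give

$$\sqrt n\,(G_{n,t}(h)-G(h))=t\operatorname{Cov}_G(h,b)+O(n^{-1/2})\to t\sigma^2 .$$

The third absolute moments of $b-F_i(b)$ are bounded, so $\sqrt n\,\Lambda_n(h)$ is asymptotically $N(0,\sigma^2)$. The experiments are thus locally asymptotically normal with information $\sigma^2$, and the parameter has derivative $\sigma^2$. Hájek's convolution theorem [van der Vaart and Wellner (1996), Theorem 3.11.2] gives the first assertion. The second follows from (2.3) and Le Cam's third lemma. □

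REMARK 3.1. Let $\gamma^*$ be the best constant in Assumption I. The variational formula in (2.2), applied to bounded additive $h$, gives $\sup_h\sigma^2(h)/\operatorname{Var}_G(h)=1/\gamma^*$. So Assumption I is also necessary for the information bounds to stay within a fixed multiple of the variances under random sampling.

## 4. Examples and applications

EXAMPLE 4.1 (Example 1.1 continued). Measure the distance of $D$ from events involving only one coordinate by

$$\Delta=\min_k\,G\big(\operatorname{Var}_G(1_D\mid x_k)\big).$$

PROPOSITION 4.1. *For the weights $1_D$ and $1_{D^c}$, under Assumption B,*

$$\alpha\Delta/5\le\gamma^*\le2\Delta/\alpha^2 .$$

So the probabilities of two disjoint strata can be estimated efficiently in any dimension, provided that $\Delta$ is bounded below. If $\Delta=0$, they are not identifiable, since the coordinate that determines $D$ can be reweighted. Inequality (b) below is a form of the theorem of Friedgut, Kalai and Naor (2002). Versions for general independent variables are due to Jendrej, Oleszkiewicz and Wojtaszczyk (2015) and Rubinstein and Safra (2015). We include a short proof.

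PROOF. Put $p=G(D)$, $V=p(1-p)$, $v_k=\operatorname{Var}_G(G(1_D\mid x_k))$, $v=\sum v_k$ and $\varepsilon=V-v$. Then $\varepsilon$ is the squared $L_2(G)$ distance of $1_D$ from the additive functions.

The ratio of $I(\beta)$ to $\operatorname{Var}_G\beta-\operatorname{Cov}_G(\beta,1_D)^2/V$ lies in $[\alpha,1/\alpha]$. Among additive $\beta$ of unit variance, the largest value of $\operatorname{Cov}_G(\beta,1_D)^2$ is $v$. Therefore

$$\alpha\varepsilon/V\le\gamma^*\le\varepsilon/(\alpha V). \tag{a}$$

For $S\subset\{1,\dots,d\}$, write $1_D-p=g+g'+e$, where $g=G(1_D\mid x_S)-p$ and $g'=G(1_D\mid x_{S^c})-p$. In $L_2(G)$ we have $\|e\|^2\le\varepsilon$. Square the identity $g+g'=1_D-p-e$, use $1_D^2=1_D$, and take the inner product with $gg'$. This gives

$$2\|g\|^2\|g'\|^2=G\big[e\,(1-2\cdot1_D+e)\,gg'\big]\le2\|e\|\,\|g\|\,\|g'\|,$$

because $|1-2\cdot1_D+e|\le2$. Hence $(\sum_Sv_k)(\sum_{S^c}v_k)\le\varepsilon$. Averaging over all $S$ yields $v(v-\max v_k)\le4\varepsilon$. Since $\Delta=\varepsilon+v-\max v_k$ and $V=v+\varepsilon\le1/4$,

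$$\tfrac29V\Delta\le\varepsilon\le\Delta. \tag{b}$$

Combine (a), (b) and $V\ge\alpha/2$. □

EXAMPLE 4.2 (Stratified regression). Let $Y=\theta^TZ+\epsilon$, with $\theta$ known and $\epsilon$ independent of $Z$. Suppose that we sample separately from $[Y\le y_0]$ and its complement, as in Example 4.6 of GVW. Take the coordinates to be $\epsilon$ and $Z$, or $\epsilon$ and any number of independent blocks of $Z$. By Proposition 4.1, Assumption I holds for some $\gamma>0$ unless one coordinate determines the stratum almost surely.

EXAMPLE 4.3 (Example 1.2 continued; selection on a total score). Let $D=[\ell>t]$ for a known additive function $\ell$. Shift and rescale $\ell$ and $t$ so that $G_k(\ell_k)=0$ and $\operatorname{Var}_G\ell=1$. Suppose that $|\ell_k|\le\tau$ for all $k$. We show that Assumptions B and I hold, with constants depending only on $t$, once $\tau\le\tau_0(t)$.

Fix a nonzero smooth function $0\le\phi\le1$ with compact support in $(t,\infty)$. Let $\beta$ be additive with centered summands and unit variance, and put $\rho=G(\ell\beta)$. Let $N$ be standard normal. Then

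$$\begin{aligned}G[\phi(\ell)]&=E\phi(N)+O(\tau),\\ G[\phi(\ell)\beta]&=\rho E\phi'(N)+O(\tau),\\ G[\phi(\ell)\beta^2]&=E\phi(N)+\rho^2E\phi''(N)+O(\tau).\end{aligned}$$

To see this, expand $\phi$ in $\ell_k$ in the terms containing $\beta_k$ or $\beta_k^2$. Use a mixed second difference in $\ell_k,\ell_l$ in the terms containing $\beta_k\beta_l$. The errors sum to $O(\tau)$ by the Berry–Esseen theorem and the bounds $\sum_kG|\ell_k\beta_k|\le1$ and $\sum_kG(\ell_k\beta_k)^2\le\tau^2$.

The leading terms are those of a standard Gaussian pair with correlation $\rho$. Let $v>0$ be the variance of the $\phi$-biased standard normal law. It follows that

$$I(\beta)\ge\min_cG[\phi(\ell)(\beta-c)^2]\ge(1-\rho^2+\rho^2v)\,E\phi(N)-O(\tau).$$

Also $W_1\ge E\phi(N)-O(\tau)$. Thus the probability of selection can be estimated efficiently from the selected individuals alone, uniformly in the number of terms in the score.

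## 5. Proofs

*Notation and basic lemmas.* Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $\alpha$ and $\gamma$ unless indicated otherwise. Note that $s\le1/\alpha$. We may assume that $n\ge C$.

For a product distribution $Q$, let $\mathbf T_Q(R)$ consist of the additive $\delta$ such that $\operatorname{Var}_Q\delta\le R^2$ and every summand has oscillation at most $R$. Write $dQ^\delta=e^\delta dQ/Q(e^\delta)$.

LEMMA 5.1 (Tilting). *Let $\delta,\delta'\in\mathbf T_Q(R)$, and let $\eta\in L_2(Q)$ be additive. A bar denotes centering under $Q$. With constants depending also on $R$,*

$$Q[(dQ^\delta/dQ-1)^2]\le C\operatorname{Var}_Q\delta, \tag{5.1}$$

$$Q(e^{|\bar\delta|+|\bar\delta'|})\le C,\qquad Q(e^{|\bar\delta|+|\bar\delta'|}\bar\eta^2)\le C\operatorname{Var}_Q\eta. \tag{5.2}$$

*Suppose further that $0\le w\le1$, $Q(w)\ge\alpha/2$ and $d\mu\propto we^\delta dQ$. If $|g|\le1$ or $g\in\mathbf T_Q(R)$, then*

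$$\mu(\bar\eta^2)+\big|\mu[(g-\mu g)(\eta-\mu\eta)^2]\big|\le C\operatorname{Var}_Q\eta. \tag{5.3}$$

PROOF. Center each summand of $\delta$. Then $1\le Q_k(e^{\delta_k})\le Q_k(e^{2\delta_k})\le1+C\operatorname{Var}_Q\delta_k$. Multiplying over $k$ gives (5.1) and $Q(e^{\bar\delta})\le C$.

The distribution $Q^\delta$ is a product with marginal densities at most $e^R$, so $\operatorname{Var}_{Q^\delta}\eta\le e^R\operatorname{Var}_Q\eta$. By (5.1), also $Q^\delta(\bar\eta)^2\le C\operatorname{Var}_Q\eta$. Thus $Q(e^{\bar\delta}\bar\eta^2)\le C\operatorname{Var}_Q\eta$. Apply these bounds to $\pm\delta\pm\delta'$ to obtain (5.2).

Finally, $Q(we^{\bar\delta})\ge Q(w)^2/Q(e^{-\bar\delta})\ge c$, so $d\mu/dQ\le Ce^{\bar\delta}$. Now (5.3) follows from (5.2) and $|\bar g|\le e^{|\bar g|}$. □

The natural reference measure is the product of the observed marginals. Put

$$P=\bigotimes_k\nu_k,\qquad\mathbb P_n=\bigotimes_k\nu_{nk}.$$

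From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$. The Hoeffding decomposition of $\varphi\in L_2(P)$ is $\varphi=\sum_A\varphi^A$. Here $\varphi^A$ depends only on $x_A$ and has $\nu_k$-mean zero in each coordinate $k\in A$. The part of *degree* $l$ is $\varphi^{(l)}=\sum_{|A|=l}\varphi^A$.

Set $w_0=1$ and $F_0=G$, and define

$$f_i=\frac{dF_i}{dP}\quad(0\le i\le s),\qquad f=\sum_{i=1}^s\lambda_if_i .$$

Thus $f_0=\prod_ku_k^{-1}$ and $f_i\le f_0/\alpha$. Since $\bar F$ and $P$ have the same marginals, $f^{(1)}=0$.

LEMMA 5.2 (Population bounds).

(i) *$\alpha\gamma/3\le u_k\le1/\alpha$ a.e., $\log f_0\in\mathbf T_P(C)$, and $\|f_0\|\le C$.*

(ii) *The solution $b$ of (2.1) can be chosen with $\nu_k(b_k)=0$, $|b_k|\le C$ and $\sum_k\nu_k(b_k^2)\le C$.*

(iii) *For $g\in L_2(P)$, $G(g^2)\le C\sum_AC^{|A|}\|g^A\|^2$.*

PROOF. (i) The upper bound follows from $u\le1/\alpha$. Put $a=\alpha\gamma/3$ and $S=[u_k<a]$, and suppose that $p=G_k(S)>0$. Assumption I, applied to $1_S$, gives $\gamma p(1-p)\le\nu_k(S)\le ap$. Hence

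$$1=\nu_k(S)+\nu_k(S^c)\le a+a/(\alpha\gamma)\le2/3,$$

a contradiction. We use versions of $u_k$ that satisfy both bounds everywhere. Next, $\sum_k\operatorname{Var}_Gu_k\le\operatorname{Var}_Gu\le1/\alpha$. So $\log f_0\in\mathbf T_P(C)$, and (5.1) bounds $\|f_0\|$.

(ii) First center the $b_k$ under $G_k$. Taking $\beta=b$ in (2.1) gives $\operatorname{Var}_Gb\le\gamma^{-2}$. Taking $\beta$ to depend only on $x_k$ gives

$$u_kb_k=G(h\mid x_k)-G(h)-\sum_i\frac{\lambda_i}{W_i}\,G\Big[w_i\Big(\sum_{l\ne k}b_l-F_i(b)\Big)\,\Big|\,x_k\Big].$$

The right side is bounded by $C$, by independence and the Cauchy–Schwarz inequality. Use (i) and recenter under $\nu_k$.

(iii) Put $\chi_k^2=\nu_k[(u_k^{-1}-1)^2]$. If $a$ is a constant and $\nu_k(y)=0$, then

$$G_k[(a+y)^2]\le(1+\chi_k^2)a^2+C\nu_k(y^2).$$

Inequalities between nonnegative quadratic forms are preserved by tensor products. Since $\prod_k(1+\chi_k^2)=\|f_0\|^2$, the claim follows. □

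*The product of the empirical marginals.* Arrange the pooled sample as an $n\times d$ array $(Y_{jk})$ with independent rows. Its law is absolutely continuous with respect to $P^n$. So identities that hold $P$-a.e. hold almost surely at every point of the observed grid.

We repeatedly use the following device, which we call *pinning*. To bound the expectation of a nonnegative variable, we may give one or two chosen rows the law $G$, at the cost of a factor $\alpha^{-2}$. Each cell of those rows is then independent of all other cells, with law $G_k\le C\nu_k$.

LEMMA 5.3 (Key moment bound). *Consider the observed array, or an array in which at most two rows have been given the law $G$. If $\varphi=\varphi^{(l)}$ with $l\ge1$, then*

$$E[\mathbb P_n(\varphi)^2]\le(C/n)^l\|\varphi\|^2 .$$

PROOF. Define a commutative and associative product on $L_2(P)$ by

$$(y\diamond z)^A=\sum_{B\subset A}y^Bz^{A\setminus B}.$$

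This is the analogue of the Wick product [see Janson (1997)]. If $y$ and $z$ have pure degrees $q$ and $v$, the Cauchy–Schwarz inequality gives

$$\|y\diamond z\|^2\le\binom{q+v}{q}\|y\|^2\|z\|^2. \tag{a}$$

Consequently, for each $t>0$, the norm $N_t(y)=\sum_vt^v\|y^{(v)}\|/\sqrt{v!}$ is submultiplicative. It satisfies $N_t(y)\le e^{t^2/2}\|y\|$.

Let $\pi_j$ be the $P$-density of row $j$. Then $\|\pi_j\|\le C$. Also $\|\sum_j\pi_j^{(1)}\|\le C$, because for the observed array this sum is $nf^{(1)}=0$. Using the exponential series for $\diamond$, set

$$g_j=\exp_\diamond(-\pi_j^{(1)})\diamond\pi_j .$$

This element has constant term 1 and no part of degree one. For $t\ge1$, we have $N_t(g_j)\le Ce^{Ct+t^2/2}\le e^{Ct^2}$. For $t\le1$, we have $N_t(g_j)\le1+t^2N_1(g_j)\le e^{Ct^2}$.

For a set $U$ of rows, let $M_U$ be the $\diamond$-product of the $\pi_j$ with $j\notin U$. It is the product of $\exp_\diamond(\sum_{j\notin U}\pi_j^{(1)})$ and the corresponding $g_j$. Therefore

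$$N_t(M_U)\le\exp\{Ct(|U|+1)+Cnt^2\}\le\exp\{C(|U|+1+nt^2)\}.$$

Taking $t=\sqrt{v/n}$ for $v\ge1$, and noting that $M_U^{(0)}=1$, we obtain

$$\|M_U^{(v)}\|^2\le C^{v+|U|+1}n^v\qquad(v\ge0). \tag{b}$$

Now write

$$S=n^l\,\mathbb P_n(\varphi)=\sum_{|A|=l}\ \sum_{J:A\to\{1,\dots,n\}}\varphi^A\big((Y_{J(k),k})_{k\in A}\big).$$

Suppose that $J$ assigns the coordinates $B\subset A$ to row $j$. Integrating out that row pairs $\varphi^A$ with $\pi_j^B$ in the variables $x_B$. Hence

$$E[S\mid\text{rows in }U]=\sum_A\sum_{J:A\to U}y_U^A\big((Y_{J(k),k})_{k\in A}\big), \tag{c}$$

where $y_U$ is determined by $\langle y_U,z\rangle=\langle\varphi,z\diamond M_U\rangle$ for all $z$. It has degree at most $l$. By (a) and (b),

$$\|y_U^{(q)}\|^2\le\binom lqC^{l-q+|U|+1}n^{l-q}\|\varphi\|^2. \tag{d}$$

Decompose $S$ orthogonally with respect to the independent *rows*, under their actual laws. The component indexed by $U$ is obtained by centering (c) in each row of $U$. Centering removes all terms in which $J$ is not onto $U$, and it is a contraction in $L_2$.

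Under $P^U$, the remaining terms of (c) are distinct Hoeffding components in the cells. Each row law is at most $G/\alpha$. By Lemma 5.2(iii), applied in every row of $U$, the component indexed by $U$ therefore has second moment at most

$$C^{|U|}\sum_{q\le l}C^q\,\mathrm{sur}(q,U)\,\|y_U^{(q)}\|^2 .$$

Here $\mathrm{sur}(q,U)$ counts the maps from a $q$-element set onto $U$. It vanishes unless $|U|\le q$, and $\sum_U\mathrm{sur}(q,U)=n^q$. Summing over $U$ and using (d), we get $ES^2\le(Cn)^l\|\varphi\|^2$. □

Write $\nu_{nB}=\bigotimes_{k\in B}\nu_{nk}$, and define

$$\Pi_B^q\varphi(x_B)=\sum_{A\supset B,\ |A|\ge|B|+q}\int\varphi^A(x_B,\cdot)\,d\nu_{n,A\setminus B}.$$

Thus $\Pi_B^0\varphi=\varphi^B+\Pi_B^1\varphi$. If $\nu_{nk}(\delta_k)=0$ for $k\in B$, then

$$\mathbb P_n\Big(\varphi\prod_{k\in B}\delta_k\Big)=\nu_{nB}\Big(\Pi_B^0\varphi\prod_{k\in B}\delta_k\Big). \tag{5.4}$$

Similarly,

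$$\mathbb P_n(\varphi\mid x_k)=\mathbb P_n(\varphi)+\Pi_k^0\varphi-\nu_{nk}(\Pi_k^0\varphi). \tag{5.5}$$

LEMMA 5.4. *For $p,q\in\{0,1,2\}$ and $\varphi\in L_2(P)$,*

$$E\sum_{|B|=p}\nu_{nB}[(\Pi_B^q\varphi)^2]\le Cn^{-q}\|\varphi\|^2 .$$

PROOF. The measure $\nu_{nB}$ averages over choices of one cell from each column in $B$. For each choice, pin the rows containing these cells and condition on their values $x_B$. The terms with $|A|=p+l$ form a function of degree $l$ in the other coordinates, so Lemma 5.3 applies to them when $l\ge1$. For $l=0$ they are constant.

Use $(\sum_lz_l)^2\le2\sum_l2^lz_l^2$ and integrate over $x_B$. Each $A$ arises from $\binom{p+l}{p}$ sets $B$. The resulting bound is

$$C\sum_{l\ge q}\binom{p+l}{p}(2C/n)^l\|\varphi^{(p+l)}\|^2\le Cn^{-q}\|\varphi\|^2 .\qquad\square$$

*The empirical information.* Let $\Omega$ be the disjoint union of the $\mathbf X_k$, with measures $m=\sum_k\nu_k$ and $m_n=\sum_k\nu_{nk}$. Use subscripts $m$ and $n$ for the corresponding $L_2$ norms and inner products. We identify an additive function with the function on $\Omega$ given by its summands. Let $a_i$ be the function on $\Omega$ equal to $f_i^{\{k\}}$ on $\mathbf X_k$, and let $\Pi^1\varphi$ equal $\Pi_k^1\varphi$ there. Lemma 5.3 with $l=1$ gives

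$$E[((m_n-m)g)^2]\le C\|g\|_m^2/n. \tag{5.6}$$

For $x\in\mathbf X_k$ and $y\in\mathbf X_l$, put

$$\kappa(x,y)=1_{[k\ne l]}f^{\{k,l\}}(x,y),\qquad K(x,y)=\kappa(x,y)-\sum_{i=1}^s\lambda_ia_i(x)a_i(y),$$

and define

$$\tau(x)^2=\|\kappa(x,\cdot)\|_m^2+\sum_{i=0}^sa_i(x)^2 .$$

Since $f_i\le\alpha^{-1}\prod_ku_k^{-1}$, the functions $a_i$ and $\kappa$ are bounded by $C$. For the same reason, the $L_2$ norm of $f$ with one coordinate fixed is bounded by $C$. Bessel's inequality then gives

$$|K|\le C,\qquad\tau\le C,\qquad m(\tau^2)\le C,\qquad\|K(x,\cdot)\|_m\le C\tau(x). \tag{5.7}$$

LEMMA 5.5. *Let $\zeta=\max_{j,k}|\Pi_k^0f(Y_{jk})|$. For $0<\varepsilon\le1$, $\Pr(\zeta>\varepsilon)\le C/(n\varepsilon^4)$.*

PROOF. Because $f^{(1)}=0$, we have $\Pi_k^0f(x)=\mathbb P_n(\kappa_x)+\Pi_k^2f(x)$, where $\kappa_x$ is the additive function $\kappa(x,\cdot)$. By Lemma 5.4, the squares of the second term, summed over all $nd$ cells, have expectation at most $C/n$.

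For the first term, pin row $j$ and condition on $x=Y_{jk}$. The function $\kappa_x$ does not involve column $k$. It belongs to $\mathbf T_P(C)$ and has $P$-mean zero. So (5.2) gives

$$G(\kappa_x^4)\le2P(f_0e^{|\kappa_x|}\kappa_x^2)\le C\tau(x)^2 .$$

The variable $\mathbb P_n(\kappa_x)$ is an average over $n$ independent rows, and its mean is $O(\tau(x)/n)$. Its fourth moment is therefore at most $C\tau(x)^2/n^2$. Summing over the cells gives $Cm(\tau^2)/n$. Apply Markov's inequality to both sums. □

The next lemma is in the spirit of Koltchinskii and Giné (2000). Here the sampled points are dependent and $m$ has total mass $d$.

LEMMA 5.6. *There is a random variable $e_n\ge0$ with $Ee_n^2\le C/n$ such that, for all $\delta\in L_2(m_n)$,*

$$\|\delta\|_n^2+\iint K(x,y)\delta(x)\delta(y)\,dm_n\,dm_n\ge(\alpha\gamma/2-e_n)\|\delta\|_n^2 .$$

PROOF. Regard $K$ as an operator on $L_2(m)$. It annihilates functions that are constant on each $\mathbf X_k$. If $\nu_k(\delta_k)=0$ for all $k$, then

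$$\langle\delta,(1+K)\delta\rangle_m=I(\delta)\ge\alpha\gamma\|\delta\|_m^2 .$$

Hence $1+K/\theta\ge0$, where $\theta=1-\alpha\gamma/2$.

We construct a bounded kernel for $(1+K/\theta)^{1/2}-1$. Put $\omega(z)=[\theta(1+\sqrt{1+z/\theta})]^{-1}$, so that $0<\omega\le2$ and $2\omega+z\omega^2=1/\theta$. Define

$$\rho_x=\omega(K)K(x,\cdot),\qquad R(x,y)=\frac{K(x,y)}{2\theta}-\frac12\langle\rho_x,\rho_y\rangle_m .$$

The identity for $\omega$ shows that $R(x,\cdot)=\rho_x$ in $L_2(m)$. By (5.7), $R$ is symmetric and bounded, with $\|R(x,\cdot)\|_m\le C\tau(x)$ and $|R(x,x)|\le C\tau(x)^2$. Writing $g_{xy}=R(x,\cdot)R(y,\cdot)$, we have

$$K(x,y)/\theta=2R(x,y)+m(g_{xy}).$$

Let $K_n,R_n,E_n$ be the operators on $L_2(m_n)$ with kernels $K$, $R$ and $(m_n-m)g_{xy}$. Then

$$1+K_n/\theta=(1+R_n)^2-E_n .$$

The asserted inequality follows, with $e_n$ the Hilbert–Schmidt norm of $E_n$.

Now $e_n^2$ is $n^{-2}$ times the sum of $[(m_n-m)g_{xy}]^2$ over ordered pairs of cells, with values $x$ and $y$. For each pair, pin its rows and condition on $x,y$. Replace these cells in $m_n$ by independent copies, after which (5.6) applies. The replacement changes $m_n(g_{xy})$ by at most four terms of the form $g_{xy}(\cdot)/n$. At $x$ and $y$ we have $|g_{xy}|\le C|R(x,y)|$. At a copy, $g_{xy}$ has second moment at most $C\|g_{xy}\|_m^2$. The conditional second moment of $(m_n-m)g_{xy}$ is thus at most

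$$C\{\|g_{xy}\|_m^2+R(x,y)^2\}/n. \tag{a}$$

Pairs of distinct cells contribute at most $C/n$ to $Ee_n^2$, because

$$\iint\|g_{xy}\|_m^2\,dm\,dm=\int\|R(z,\cdot)\|_m^4\,dm(z)\le C,\qquad\iint R^2\,dm\,dm\le C .$$

When the two cells coincide, (a) is at most $C\tau(x)^2/n$. Such pairs contribute at most $Cm(\tau^2)/n^2$. □

*Existence and linearization.*

PROOF OF THEOREM 2.1. Put $g_0=h$, and $g_i=b$ for $1\le i\le s$. Define

$$\psi_i=f_i\,(g_i-F_i(g_i)),\qquad\psi=\psi_0-\sum_{i=1}^s\lambda_i\psi_i .$$

Each $\psi_i$ has $P$-mean zero, and $\|\psi_i\|\le C$ by (5.2) and Lemma 5.2. Equation (2.1) says exactly that $\psi^{(1)}=0$. By Lemma 5.4,

$$E[\mathbb P_n(\psi)^2]\le C/n^2. \tag{a}$$

Collect the other errors in

$$\begin{aligned}\xi={}&\sum_{i=0}^s\Big\{|\mathbb P_n(f_i)-1|+|\mathbb P_n(\psi_i)|+\|\Pi^1f_i\|_n+\big|\|a_i\|_n^2-\|a_i\|_m^2\big|\Big\}\\&+\|\Pi^1\psi\|_n+\big|\|b\|_n^2-\|b\|_m^2\big|+\Big(\sum_{k\ne l}\nu_{n\{k,l\}}[(\Pi^1_{\{k,l\}}f)^2]\Big)^{1/2}+e_n .\end{aligned}$$

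Lemmas 5.4 and 5.6, together with (5.6), give $E\xi^2\le C/n$. Let $\varepsilon$ be a sufficiently small constant depending on $\alpha,\gamma$. By Lemma 5.5, the event $[\xi\le\varepsilon,\ \zeta\le\varepsilon]$ has probability at least $1-C/n$. We work on this event, and the rest of the argument is deterministic.

*Step 1: A pseudoestimate.* For $0\le i\le s$, let $c_i=1/\mathbb P_n(f_i)=1+O(\xi)$ and $dQ_i=c_if_i\,d\mathbb P_n$. Write $Q=Q_0$. This is a product distribution whose marginal densities with respect to the $\nu_{nk}$ lie in $[c,C]$. The $Q_i$ are its $w_i$-biased versions, and $Q(w_i)=W_ic_0/c_i\ge\alpha/2$.

Let $\delta$ be additive on the observed grid, normalized by $\nu_{nk}(\delta_k)=0$. Then $\operatorname{Var}_Q\delta$ is comparable to $\|\delta\|_n^2$. In the same way, $b\in\mathbf T_Q(C)$. By (5.4),

$$Q_i(\delta)=c_i\langle a_i+\Pi^1f_i,\delta\rangle_n=\langle a_i,\delta\rangle_n+O(\xi)\|\delta\|_n .$$

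Sums weighted by $\lambda_i$ run over $1\le i\le s$. Since $\sum\lambda_ia_i=0$,

$$|Q_i(\delta)|\le C\|\delta\|_n,\qquad\Big|\sum\lambda_iQ_i(\delta)\Big|\le C\xi\|\delta\|_n. \tag{b}$$

By (5.5), uniformly over all coordinates and all observed values,

$$\mathbb P_n(f\mid x_k)=1+O(\xi+\zeta). \tag{c}$$

Expand $\delta^2$. Use (c) for the diagonal terms and (5.4) for the others. With Lemma 5.6, this gives

$$\begin{aligned}2\sum\lambda_i\operatorname{Var}_{Q_i}\delta&\ge\mathbb P_n(f\delta^2)-\sum\lambda_ic_i\,\mathbb P_n(f_i\delta)^2\\&\ge\langle\delta,(1+K_n)\delta\rangle_n-C(\xi+\zeta)\|\delta\|_n^2\ \ge\ c\|\delta\|_n^2 .\end{aligned}\tag{d}$$

*Step 2: Convexity.* Every product distribution on the grid with positive likelihood has the form $Q^\delta$. Up to an additive constant, $-n^{-1}\log L(Q^\delta)$ equals the convex function

$$\Psi(\delta)=\sum\lambda_i\log Q(w_ie^\delta)-\mathbb P_n(\delta).$$

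Write $dQ_i^\delta\propto e^\delta dQ_i$. The first and second derivatives of $\Psi$ in the direction $\eta$ are

$$\sum\lambda_iQ_i^\delta(\eta)-\mathbb P_n(\eta)\qquad\text{and}\qquad\sum\lambda_i\operatorname{Var}_{Q_i^\delta}\eta .$$

Let $\mathbf K$ be the compact convex set of normalized $\delta$ such that $\operatorname{Var}_Q\delta\le1$ and every summand has oscillation at most 2. For $\delta\in\mathbf K$, put $t_i=Q_i^\delta(\eta)$ and $\bar\delta=\delta-Q(\delta)$. The Cauchy–Schwarz inequality and Lemma 5.1 give

$$\begin{aligned}\operatorname{Var}_{Q_i}\eta&\le Q_i[e^{\bar\delta}(\eta-t_i)^2]^{1/2}\,Q_i[e^{-\bar\delta}(\eta-t_i)^2]^{1/2}\\&\le C(\operatorname{Var}_{Q_i^\delta}\eta)^{1/2}(\operatorname{Var}_Q\eta)^{1/2}.\end{aligned}$$

Average over $i$ and use (d). It follows that the second derivative of $\Psi$ is at least $c\operatorname{Var}_Q\eta$ throughout $\mathbf K$.

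Let $\hat\delta$ minimize $\Psi$ on $\mathbf K$. Since $\Psi(\hat\delta)\le\Psi(0)$, the gradient bound in (b) yields

$$\|\hat\delta\|_n\le C\xi. \tag{e}$$

*Step 3: The constraints are inactive.* By (e), $\operatorname{Var}_Q\hat\delta<1$. For the oscillation constraints, fix $k$, and write $Q_{[k]}$ for the $k$th marginal of $Q$. The $k$th marginal of $\sum\lambda_iQ_i^{\hat\delta}$ has density

$$\frac{e^{\hat\delta_k(x)}}{Q(e^{\hat\delta_k})}\,D_k(x),\qquad D_k(x)=\frac{dQ_{[k]}}{d\nu_{nk}}(x)\sum\lambda_i\frac{Q^{\hat\delta}(w_i\mid x_k=x)}{Q^{\hat\delta}(w_i)},$$

with respect to $\nu_{nk}$. Apply (5.1) and (e) to all the coordinates, and also to those other than $k$. They show that replacing $\hat\delta$ by 0 changes $D_k$ by $O(\xi)$, uniformly in $k$ and $x$. After this replacement, $D_k$ becomes $\sum\lambda_ic_i\mathbb P_n(f_i\mid x_k)$. By (c), therefore, $1/2\le D_k\le2$.

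Suppose that $\hat\delta_k$ has oscillation 2. Lowering it slightly on the set where it is largest, and recentering, stays within $\mathbf K$. Optimality then forces $e^{\max\hat\delta_k}\le2Q(e^{\hat\delta_k})$. Raising it on the set where it is smallest similarly forces $e^{\min\hat\delta_k}\ge Q(e^{\hat\delta_k})/2$. Its oscillation is thus at most $\log4<2$, a contradiction.

So $\hat\delta$ is an interior minimizer. By convexity and Step 2 it is the unique global minimizer, and $\mathbb G_n=Q^{\hat\delta}$. This proves (i).

*Step 4: Expansion.* Define

$$H(\delta)=Q^\delta(h)-\sum\lambda_iQ_i^\delta(b)+\mathbb P_n(b).$$

The likelihood equation in the direction $b$ gives $H(\hat\delta)=\mathbb G_n(h)$.

We expand $H$ about 0. First,

$$Q_i(g_i)-F_i(g_i)=c_i\mathbb P_n(\psi_i)=\mathbb P_n(\psi_i)+O(\xi^2).$$

Because $b$ is additive, $\mathbb P_n(b)=\sum\lambda_i\mathbb F_{ni}(b)$. Hence

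$$H(0)=G(h)+\Lambda_n(h)+\mathbb P_n(\psi)+O(\xi^2). \tag{f}$$

Next, for normalized $\delta$, (b) gives

$$\begin{aligned}\mathbb P_n(\psi_i\delta)&=c_i^{-1}\big\{\operatorname{Cov}_{Q_i}(g_i,\delta)+(Q_i-F_i)(g_i)\,Q_i(\delta)\big\}\\&=\operatorname{Cov}_{Q_i}(g_i,\delta)+O(\xi)\|\delta\|_n .\end{aligned}$$

The derivative of $H$ at 0 in the direction $\delta$ is $\operatorname{Cov}_Q(h,\delta)-\sum\lambda_i\operatorname{Cov}_{Q_i}(b,\delta)$. It therefore equals

$$\mathbb P_n(\psi\delta)+O(\xi)\|\delta\|_n=\langle\Pi^1\psi,\delta\rangle_n+O(\xi)\|\delta\|_n=O(\xi)\|\delta\|_n ,$$

where we used (5.4) and $\psi^{(1)}=0$.

The second derivative of $H$ along the segment from 0 to $\hat\delta$ is a combination of third cumulants. By (5.3) it is $O(\|\hat\delta\|_n^2)$. Combining these bounds with (e) and (f) yields

$$\mathbb G_n(h)-G(h)-\Lambda_n(h)=\mathbb P_n(\psi)+O(\xi^2).$$

By (a) and $E\xi^2\le C/n$, the expected absolute value of the right side, restricted to our event, is at most $C/n$. Markov's inequality proves (2.3). □

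PROOF OF COROLLARY 2.1. By Lemma 5.2(ii) and (5.2), the variables $b(X_{ij})-F_i(b)$ have bounded third absolute moments. The Berry–Esseen theorem gives an error of at most $C\sigma^{-3}n^{-1/2}$ for $\sqrt n\,\Lambda_n(h)/\sigma$. Apply (2.3) with $t=n^{1/4}$, and use $\sigma\le\gamma^{-1/2}$. □

## 6. Further problems

PROBLEM 6.1 (Classes of functions). Theorem 2.1 treats one bounded function, and hence any finite number of them. GVW obtain convergence of the whole process indexed by a class of functions. Which entropy conditions give such a theorem here, uniformly in $d$?

PROBLEM 6.2 (Constants and computation). Our constants grow exponentially with powers of $1/\alpha$ and $1/\gamma$, and we do not know whether this is necessary. We have also not studied computation. The likelihood problem is convex, but its objective involves sums over as many as $n^d$ grid points.

PROBLEM 6.3 (Weaker structure). Does a dimension-free theorem hold when $G$ is a Markov chain, or when the weights depend on an unknown parameter? The second case includes Example 4.2 with unknown slope.
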